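# A Rational and Tractable Inconsistency Measure for Update Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the inconsistency of a database be measured efficiently, in a way that responds steadily to corrections of individual cells? For denial constraints and tuple deletions, Livshits et al. gave a polynomial-time measure that satisfies positivity, monotonicity, bounded continuity and progression. They left the case of cell updates open. We resolve it in their data model, where distinct identifiers may hold equal facts. We define a single measure with polynomial data complexity that has all four properties under updates. It covers every finite set of denial constraints with equality and order comparisons, and every database that updates can repair. For unit costs, relations of arity at most $k$ and constraints with at most $d$ atoms, its continuity constant is $dk$. This is nearly optimal: for $d,k\ge2$, unless $\mathrm P=\mathrm{NP}$, the best constant that tractable positive measures can guarantee for all such constraint sets is $\Theta(dk)$ and at least $dk-2d-3k$. The result extends to cell weights whose ratios within each tuple are bounded. Unless $\mathrm P=\mathrm{NP}$, neither this bound on the weights nor the admission of duplicate facts can be dropped.

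## 1 Introduction

A system that cleans a database one operation at a time needs a way to tell how much inconsistency is left. Livshits, Kochirgan, Tsur, Ilyas, Kimelfeld and Roy [1] proposed four requirements for such a measure.

- *Positivity:* it is nonzero on inconsistent databases.
- *Monotonicity:* it does not drop when the constraints are strengthened.
- *Bounded continuity:* a drop caused by one operation can be matched, up to a constant factor, in every inconsistent database.
- *Progression:* some operation lowers it, as long as the database is inconsistent.

We call a measure *rational* if it meets all four. The cost of a cheapest repair is rational, but it is NP-hard to compute already for functional dependencies (FDs) [2, 3]. The main theorem of [1] shows that, for denial constraints (DCs) and tuple deletions, the linear relaxation $\mathcal I^{\mathsf{lin}}$ of this cost is both rational and tractable.

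Cleaning often corrects values rather than discarding tuples. None of the measures studied in [1] is both rational and tractable for such updates, and finding one is posed there as an open problem [1, Section 5.3]. The following example, built from two copies of [1, Example 10], shows the difficulty.

**Example 1.** Take the relation $R(A,B,A',B')$, the FDs $A\to B$ and $A'\to B'$, and the facts
$$f_1=R(0,0,0,0),\quad f_2=R(0,1,0,1),\quad f_3=R(2,0,2,0),\quad f_4=R(2,1,2,1).$$
The pairs $\{f_1,f_2\}$ and $\{f_3,f_4\}$ each violate both FDs. After any single update, both pairs are still in conflict. Hence no update brings $\mathcal I^{\mathsf{lin}}$ below its initial value $2$. ∎

A deletion removes all conflicts of a tuple at once. With updates, the same effect may take several steps, and the intermediate facts may have many new conflicts. For general DCs, fresh values need not help at all. A rational measure has to decrease along the way nevertheless, without jumping and without depending on how the constraints are written.

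**Contributions.** Let $d$ bound the number of relational atoms in a DC, and let $k$ bound the arity of the relations.

**(1) A rational and tractable measure for updates.** We define a measure $\mathcal I^{\mathsf{anc}}$ with polynomial data complexity that is rational for all DCs and all databases that updates can repair (Theorem 2). Its continuity constant is $dk$ for unit costs. For weighted cells it is $d\rho$, where $\rho$ bounds the ratio between the total weight of a tuple and the weight of its lightest cell.

**(2) Near optimality of the constant.** Unless $\mathrm P=\mathrm{NP}$, for all $d,k\ge2$ there are DC sets that force a continuity constant of $\Omega(dk)$, and at least $dk-2d-3k$, on every tractable positive measure (Theorem 1 and Corollary 2). These DCs use order comparisons.

**(3) Necessity of the assumptions.** Unless $\mathrm P=\mathrm{NP}$, some fixed DC set has no rational and tractable measure if cell weights are arbitrary (Theorem 1). The same holds, for another fixed DC set, if updates may not create duplicate facts (Proposition 2).

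**Other related work.** Repair-based measures were also studied by Bertossi [4], and postulates for DCs by Parisi and Grant [5]. Later work on the measures of [1] concerns their Shapley values [6] and their private computation [7]. To our knowledge, the question about updates has remained open, even for FDs.

The closest algorithmic results concern cheapest update repairs. For a fixed set of FDs, constant-factor approximations are due to Kolahi and Lakshmanan [2], Beskales et al. [8], and Livshits, Kimelfeld and Roy [3]. Bertossi et al. [9] give approximations for numerical repairs under local DCs. Kimelfeld and Livshits [10] recently classified the exact problem for unary FDs. An approximation algorithm does not by itself supply a rational measure, since its output need not be stable under an update, or decrease under any.

We borrow several ideas. We use the conflict hypergraph of Chomicki and Marcinkowski [11] and its covering program from [1]. Repairing a database by rewriting the tuples of a vertex cover appears in [3, 8]. Our reductions protect a fact by repeating it many times, as is done in [10].

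Section 2 fixes the terminology, Section 3 defines the measure, and Section 4 states the properties. Section 5 presents the lower and upper bounds, and Section 6 concludes. The proofs of the propositions and theorems are in the Appendix.

## 2 Preliminaries

We follow the framework of [1].

**Relational model.** A schema is a finite set of relation symbols of positive arity. Values come from $\mathbb Z$ or from $\mathbb Q$, with the usual order. A database $D$ maps each identifier $i$ in a finite set $\mathit{ids}(D)$ to a fact $D[i]$. As in [1, 3, 10], two identifiers may be mapped to the same fact. A *cell* is a pair $(i,A)$, where $A$ is an attribute of $D[i]$.

A DC is a sentence $\forall\vec x\,\neg[\varphi_1\wedge\dots\wedge\varphi_t\wedge\psi]$. Here $\varphi_1,\dots,\varphi_t$, with $t\ge1$, are relational atoms that contain all the variables. The formula $\psi$ is a conjunction of comparisons ($=,\ne,<,\le$) between variables or constants. FDs, conditional FDs and equality-generating dependencies can all be written as DCs.

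Throughout, $\Sigma$ is a finite set of DCs. Its *width* is the largest number of relational atoms in one of its members. Whether $D\models\Sigma$ depends only on the set of facts of $D$. Every subset of a consistent set of facts is consistent. If the width is at most $d$, then every inconsistent set of facts has an inconsistent subset of size at most $d$.

**Repair systems.** An *update* $o$ replaces the value in one cell $(i,A)$ by a different value. Each cell has a positive rational weight $w(i,A)$, which is part of the input and is unaffected by updates. The cost of the update is $\kappa(o,D)=w(i,A)$. We write
$$W_i=\sum_A w(i,A).$$
A database has *spread* at most $\rho$ if $W_i\le\rho\, w(i,A)$ for every cell $(i,A)$. With *unit costs*, all weights are $1$ and the spread is at most the largest arity $k$. The bound $k$ also holds in the model of [3], where each tuple has an arbitrary weight shared by its cells.

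A database is *repairable* if some sequence of updates makes it satisfy $\Sigma$. The set $\Sigma$ is *realizable* if every database is repairable.

## 3 Inconsistency Measures

An *inconsistency measure* assigns a value $\mathcal I(\Sigma,D)\ge0$ to every pair $(\Sigma,D)$. The value must be zero when $D\models\Sigma$, and must be the same for equivalent constraint sets. We allow the value $\infty$ only for databases that are not repairable.

**Minimum repair measure $\mathcal I_{\mathcal R}$.** This is the least total cost of a sequence of updates that makes $D$ consistent.

**Anchored measure $\mathcal I^{\mathsf{anc}}$.** Let $D$ be nonempty. An *anchor* for $(\Sigma,D)$ is a set $a$ of facts that satisfies $\Sigma$ and consists of exactly one fact for each relation that is nonempty in $D$. The facts of $a$ need not occur in $D$. For an identifier $i$, let $a[i]$ be the fact of $a$ in the relation of $D[i]$, and let
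$$\operatorname{dist}_a(i)=\sum_{A\,:\,D[i].A\,\ne\, a[i].A} w(i,A).$$
Thus $0\le \operatorname{dist}_a(i)\le W_i$, and $\operatorname{dist}_a(i)=0$ exactly when $D[i]\in a$.

An anchor exists if and only if $D$ is repairable. Indeed, we can extract an anchor from any repair. Conversely, we can overwrite every $D[i]$ with $a[i]$.

An *$a$-conflict* is a set $E\subseteq\mathit{ids}(D)$ such that $\{D[j]:j\in E\}\cup a$ violates $\Sigma$. We do not require $E$ to be minimal. Every $a$-conflict is nonempty, since $a\models\Sigma$. For an identifier $i$ and an integer $e\ge1$, let $L_e(a,i)$ be the optimum of the linear program
$$
\begin{aligned}
\text{minimize}\quad&\sum_{j\ne i}W_jx_j\\
\text{subject to}\quad&\sum_{j\in E}x_j\ge1&&\text{for every $a$-conflict $E$ with $|E|\le e$ and $i\notin E$,}\\
&x_j\ge0&&\text{for every } j\ne i.
\end{aligned}
$$
We define
$$
\Phi(a,i)=\max_{e\ge1}\left(L_e(a,i)+\frac{\operatorname{dist}_a(i)}{e}\right),
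\qquad
\mathcal I^{\mathsf{anc}}(\Sigma,D)=\min_{a,\,i}\ \Phi(a,i).
$$
The value is $0$ if $D$ is empty, and $\infty$ if there is no anchor. Lemma 2 shows that the maximum and the minimum are attained.

The anchor plays the role of deletion, since a tuple that has become a copy of an anchor fact adds no further violations. The tuple $i$ is the one currently being moved to the anchor. Its conflicts are ignored, and it is charged only for the distance that remains. A fixed charge of $\operatorname{dist}_a(i)/d$ would make the value depend on the width of $\Sigma$, which differs between equivalent sets. The maximum over $e$ removes this dependence.

**Example 2.** Consider Example 1 with unit costs, so that $W_j=4$ for all $j$. By symmetry we may take $i=2$. The set $\{3,4\}$ is a conflict for every anchor. If the anchor fact violates an FD together with $f_1$, then $L_2\ge8$. Otherwise it differs from $f_2$ in at least two cells, and $\Phi\ge4+2/2$. The anchor $\{f_1\}$ attains this bound, so $\mathcal I^{\mathsf{anc}}=5$. After we set $f_2.B$ to $0$, the same anchor gives $\Phi=4.5$. The measure therefore registers the first half of the correction. ∎

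## 4 Properties of Measures

We recall the properties from [1]. Write $\Delta(o,D)=\mathcal I(\Sigma,D)-\mathcal I(\Sigma,o(D))$. Continuity and progression are required on repairable databases only.

**Positivity.** If $D\not\models\Sigma$, then $\mathcal I(\Sigma,D)>0$.

**Monotonicity.** If $\Sigma'\models\Sigma$, then $\mathcal I(\Sigma,D)\le\mathcal I(\Sigma',D)$.

**Bounded continuity.** Let $\delta\ge1$. A measure has *weighted $\delta$-continuity* on a class of databases if the following holds. For all $D_1,D_2$ in the class with $D_2\not\models\Sigma$, and every update $o_1$ of $D_1$, some update $o_2$ of $D_2$ satisfies
$$\frac{\Delta(o_2,D_2)}{\kappa(o_2,D_2)}\ge\frac1\delta\cdot\frac{\Delta(o_1,D_1)}{\kappa(o_1,D_1)}.$$
For unit costs this is called *$\delta$-continuity*. Continuity is *bounded* if it holds for some $\delta$. As in the proof of [1, Theorem 2], we take $D_2$ to be inconsistent and let $\delta$ depend on $\Sigma$.

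**Progression.** If $D\not\models\Sigma$, then $\Delta(o,D)>0$ for some update $o$.

A measure is *tractable* for $\Sigma$ if its value is a rational number (or $\infty$) that can be computed in time polynomial in the size of $D$. The schema and $\Sigma$ are fixed.

The next proposition is a quantitative form of the observation that positivity and bounded continuity imply progression [1, Proposition 3]. It is the source of our lower bounds.

**Proposition 1.** *Fix $\Sigma$ and a class $\mathcal D$ of databases, and permit only updates whose result is in $\mathcal D$. Suppose that every member of $\mathcal D$ is repairable by such updates. If $\mathcal I$ has positivity and weighted $\delta$-continuity on $\mathcal D$, then there is a constant $M>0$ such that, for all $D\in\mathcal D$,*
$$\frac M\delta\,\mathcal I_{\mathcal R}(\Sigma,D)\le\mathcal I(\Sigma,D)\le M\,\mathcal I_{\mathcal R}(\Sigma,D).$$
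*If $\mathcal I$ is also tractable, then for every fixed $\delta'>\delta$ we can distinguish in polynomial time, given $D$ and an integer $N\ge1$, between $\mathcal I_{\mathcal R}(\Sigma,D)\le N$ and $\mathcal I_{\mathcal R}(\Sigma,D)\ge\delta'N$.*

Table 1 summarizes the situation for updates.

| | Pos. | Mono. | B. Cont. | Prog. | PTime |
|---|:-:|:-:|:-:|:-:|:-:|
| $\mathcal I^{\mathsf{lin}}$ [1] | ✓ | ✓ | ✗ | ✗ | ✓ |
| $\mathcal I_{\mathcal R}$ [1, 2] | ✓ | ✓ | ✓ | ✓ | ✗ |
| $\mathcal I^{\mathsf{anc}}$ (Theorem 2) | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Properties for DCs and unit-cost updates, assuming $\mathrm P\ne\mathrm{NP}$.*

## 5 Rational and Tractable Measures

We first bound what any tractable measure can achieve, and then show that $\mathcal I^{\mathsf{anc}}$ comes close to this bound.

### 5.1 Computational Complexity

**Theorem 1.** *Assume $\mathrm P\ne\mathrm{NP}$. There is an absolute constant $\gamma>0$ for which the following hold. In each item, $\Sigma$ is a realizable set of DCs. The bound on $\delta$ applies to every measure that is tractable for $\Sigma$ and has positivity and weighted $\delta$-continuity on the stated databases.*

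1. *Let $d,k\ge2$, and suppose that $r=d-\lceil d/k\rceil$ is at least $3$. There is a set $\Sigma$ of width at most $d$, over relations of arity at most $k$, such that for unit costs*
$$\delta\ge1+(r-2)(k-1).$$
2. *Let $k\ge4$. There is a set $\Sigma$ of width two, over relations of arity at most $k$, such that for unit costs $\delta\ge1+\gamma\lfloor(k-1)/3\rfloor$.*
3. *There is one set $\Sigma$ of width two, over relations of arity at most four, such that for every integer $m\ge1$ we have $\delta\ge1+\gamma m$ on the databases of spread at most $3m+1$. In particular, no $\delta$ suffices for arbitrary cell weights.*

The proof is a reduction from vertex cover. A limited number of vertices can be placed in the cover by changing one cell each, while every further vertex requires changing many cells. The hardness ratio of vertex cover is thereby multiplied by roughly the arity.

### 5.2 The Update Repair System

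The following is our main result.

**Theorem 2.** *The function $\mathcal I^{\mathsf{anc}}$ is an inconsistency measure that satisfies positivity and monotonicity over the class of all DCs. Moreover, the following hold for every set $\Sigma$ of DCs of width at most $d$.*

1. *In a repairable database, updating a cell of tuple $j$ changes $\mathcal I^{\mathsf{anc}}$ by at most $W_j$.*
2. *Every repairable and inconsistent database $D$ has an update $o$ with $\Delta(o,D)\ge\kappa(o,D)/d$.*
3. *The value $\mathcal I^{\mathsf{anc}}(\Sigma,D)$, and an update as in item 2 when $D$ is repairable and inconsistent, can be computed in polynomial time in data complexity.*

*Consequently, $\mathcal I^{\mathsf{anc}}$ satisfies progression for all cell weights, and weighted $d\rho$-continuity on the databases of spread at most $\rho$. For unit costs and arity at most $k$, it satisfies $dk$-continuity.*

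The main step is item 2. Moving the selected tuple toward the anchor lowers $\Phi$ steadily. Lemma 5 shows that, once this tuple has arrived, another tuple can take its place without raising $\Phi$.

The measure also estimates the cost of the remaining work.

**Corollary 1.** *If $\Sigma$ has width at most $d$, and $D$ is repairable and has spread at most $\rho$, then*
$$\mathcal I_{\mathcal R}(\Sigma,D)/d\le\mathcal I^{\mathsf{anc}}(\Sigma,D)\le\rho\,\mathcal I_{\mathcal R}(\Sigma,D).$$

*Proof.* Summing item 1 of Theorem 2 along a cheapest repair gives the upper bound. For the lower bound, apply item 2 repeatedly. The measure is nonnegative and $D$ has finitely many weights, so the process ends. It ends in a consistent database, at a total cost of at most $d\,\mathcal I^{\mathsf{anc}}(\Sigma,D)$. ∎

Let $\delta^*(d,k)$ be the infimum of the numbers $\delta$ such that every realizable DC set of width at most $d$, over relations of arity at most $k$, has a tractable measure with positivity and $\delta$-continuity for unit costs.

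**Corollary 2.** *If $\mathrm P\ne\mathrm{NP}$, then for $d,k\ge2$ we have*
$$dk-2d-3k\le\delta^*(d,k)\le dk\qquad\text{and}\qquad\delta^*(d,k)=\Theta(dk).$$

*Proof.* The upper bound is Theorem 2. Since $r=d-\lceil d/k\rceil>d-d/k-1$, we have
$$(r-2)(k-1)>(d-d/k-3)(k-1)>dk-2d-3k.$$
For $r\ge3$, the lower bound follows from Theorem 1(1). For $r\le2$, the display shows that $dk-2d-3k$ is negative.

For the second claim, suppose first that $d\ge8$. Then $r\ge\lfloor d/2\rfloor\ge4$, and Theorem 1(1) gives $\Omega(dk)$. If $d<8$, use Theorem 1(2) when $k\ge4$, and $\delta^*\ge1$ otherwise. ∎

### 5.3 Other Repair Systems

Our measure relies on the possibility of turning one tuple into a copy of another. One might hope to avoid this feature of the model. For general DCs, no measure can.

**Proposition 2.** *Consider unit-cost databases without duplicate facts, and permit only updates that create no duplicates. There is a set $\Sigma$ of DCs for which every such database is repairable and, unless $\mathrm P=\mathrm{NP}$, no tractable measure has both positivity and bounded continuity.*

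## 6 Concluding Remarks

Rational and tractable measures for DCs exist for cell updates, as they do for tuple deletions. For unit costs, the continuity constant grows from $d$ to $dk$. Unless $\mathrm P=\mathrm{NP}$, the latter is optimal in the worst case up to an additive $O(d+k)$.

Our results are theoretical, and we have not evaluated the measure experimentally. The algorithm enumerates anchors, so its exponent depends on the schema. The update in Theorem 2 witnesses progression, but it need not restore the true value of a cell.

The lower bounds use order comparisons. They leave open whether FDs admit a smaller constant, and which subclasses of DCs admit rational and tractable measures without duplicates. The exact value of $\delta^*(d,k)$ is also open.

## Appendix A: Proof of Proposition 1

We omit $\Sigma$ from the notation. We may assume that $\mathcal D$ contains an inconsistent database $D_2$, since otherwise both measures vanish. Let $M$ be the supremum of $\Delta(o,D)/\kappa(o,D)$ over all $D\in\mathcal D$ and all permitted updates $o$.

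By continuity, $M$ is at most $\delta\,\mathcal I(D_2)$ divided by the least cell weight of $D_2$. Hence $M$ is finite. Summing the changes along a cheapest repair of $D$ gives $\mathcal I(D)\le M\,\mathcal I_{\mathcal R}(D)$. Since $\mathcal I(D_2)>0$, this also shows that $M>0$.

Let $0<M'<M$. By continuity, every inconsistent $D\in\mathcal D$ has a permitted update $o$ with $\Delta(o,D)\ge M'\kappa(o,D)/\delta$. Apply such updates for as long as the database is inconsistent. The measure is nonnegative and the cell weights of $D$ are bounded away from zero, so the process ends. Its total cost is at most $\delta\,\mathcal I(D)/M'$. Letting $M'$ tend to $M$ gives $M\,\mathcal I_{\mathcal R}(D)/\delta\le\mathcal I(D)$.

Finally, fix a rational number $M_0$ with $M\le M_0<M\delta'/\delta$. If $\mathcal I_{\mathcal R}(D)\le N$, then $\mathcal I(D)\le M_0N$. If $\mathcal I_{\mathcal R}(D)\ge\delta'N$, then $\mathcal I(D)>M_0N$. The constant $M_0$ does not depend on the input, so one evaluation of $\mathcal I$ separates the two cases. ∎

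## Appendix B: Proof of Theorem 1

Let $\tau(H)$ be the size of a smallest vertex cover of a hypergraph $H$. In the *$g$-gap problem*, we are given $H$ on the vertices $1,\dots,n$ and an integer $1\le N\le n$. We must distinguish $\tau(H)\le N$ from $\tau(H)\ge gN$. We use two published results.

- **(H1)** For $r\ge3$ and $1<g<r-1$, the $g$-gap problem is NP-hard on $r$-uniform hypergraphs [12, Theorem 4.1 and its proof].
- **(H2)** For some $\gamma>0$, the $(1+\gamma)$-gap problem is NP-hard on simple graphs of maximum degree three [13].

**The common part.** Fix $m\ge1$ and $p\in\{1,3\}$. Each vertex $v$ will have a distinct *name* $\nu(v)$, which is a $p$-tuple of integers. The relation $V$ has arity $pm+1$. It stores $m$ copies of a name, followed by a *slot*. We abbreviate $V(\vec x,\dots,\vec x,s)$ to $V\langle\vec x,s\rangle$. There are also relations $\mathit{Top}(u)$ and $\mathit{Gap}(l,u)$.

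We impose the following conditions. Each is expressible by finitely many DCs of width at most two.

- **(a)** The $m$ copies of the name in a $V$-fact are equal.
- **(b)** The slot $s$ of every $V$-fact satisfies $s\ge0$. It satisfies $s\le u$ for every fact $\mathit{Top}(u)$. It does not satisfy $l<s<u$ for any fact $\mathit{Gap}(l,u)$.
- **(c)** Two $V$-facts with the same nonzero slot have the same name.

The database $D_{H,N}$ has one *vertex tuple* $V\langle\nu(v),0\rangle$ for each vertex $v$. It also has *auxiliary facts*, each stored under $mn$ identifiers. These include $\mathit{Top}(N)$ and $\mathit{Gap}(j-1,j)$ for $j=1,\dots,N$. We complete the construction in one of two ways.

**Construction A (for $r$-uniform hypergraphs).** Let $p=1$, $m=k-1$ and $\nu(v)=v$. Split $z_1,\dots,z_r$ into $q=\lceil r/(k-1)\rceil$ blocks $\vec z_1,\dots,\vec z_q$, each of length at most $k-1$. Add the DC
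$$\forall h,\vec z\ \neg\big[E_1(h,\vec z_1)\wedge\dots\wedge E_q(h,\vec z_q)\wedge V\langle z_1,0\rangle\wedge\dots\wedge V\langle z_r,0\rangle\big].$$
Number the hyperedges. For hyperedge number $h$, list its vertices, split the list in the same way into $\vec v_1,\dots,\vec v_q$, and add the auxiliary facts $E_t(h,\vec v_t)$ for $t=1,\dots,q$.

All arities are at most $k$. For $r=d-\lceil d/k\rceil$ we have $r/(k-1)\le d/k$. Hence $q\le\lceil d/k\rceil$, and the width $r+q$ is at most $d$.

**Construction B (for graphs of maximum degree three).** Let $p=3$, and number the edges. The name of $v$ lists the numbers of its incident edges, padded to length three with numbers used nowhere else. Distinct vertices have distinct names, and their names share a number exactly when they are adjacent. Add DCs of width two stating that two $V$-facts with slot $0$ and different names have no number in common in their names.

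In both constructions the resulting set $\Sigma$ is realizable. We can change every $V$-fact to $V\langle\vec0,1\rangle$, every $\mathit{Top}$-fact to $\mathit{Top}(1)$, and every $\mathit{Gap}$-fact to $\mathit{Gap}(0,1)$.

**Lemma 1.** *In both constructions, with unit costs:*

1. *if $\tau(H)\le N$, then $\mathcal I_{\mathcal R}(\Sigma,D_{H,N})\le N$;*
2. *in every case, $\mathcal I_{\mathcal R}(\Sigma,D_{H,N})\ge m\,\tau(H)-(m-1)N$.*

*Proof.* For the first claim, give the vertices of a smallest cover distinct slots from $\{1,\dots,N\}$. Conditions (a)–(c) hold. Every hyperedge has a vertex with a nonzero slot, so the DCs added by the construction hold as well.

For the second claim, consider any repair. If its cost is at least $mn$, the bound holds. Otherwise, some copy of every auxiliary fact is unchanged. By (b), all final slots then lie in $\{0,1,\dots,N\}$.

Call a vertex *changed* if its tuple differs from the original one at the end of the repair. The changed vertices form a vertex cover, since a hyperedge with no changed vertex would violate the DCs added by the construction. Let $c_1$ be the number of changed vertices that keep their name, and let $c_2$ be the number of the other changed vertices. Then $c_1+c_2\ge\tau(H)$.

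The former vertices have nonzero slots and distinct names, so (c) gives $c_1\le N$. By (a), each of the latter differs from its original tuple in at least $m$ cells. The cost is therefore at least
$$c_1+mc_2=m(c_1+c_2)-(m-1)c_1\ge m\,\tau(H)-(m-1)N.\qquad∎$$

If $\tau(H)\ge gN$, then Lemma 1 gives $\mathcal I_{\mathcal R}(\Sigma,D_{H,N})\ge(1+(g-1)m)N$. By Proposition 1, a tractable positive measure with $\delta<1+(g-1)m$ would solve the $g$-gap problem in polynomial time. Whenever that problem is NP-hard, we conclude that
$$\delta\ge1+(g-1)m.$$

For item 1, use Construction A and (H1), and let $g$ tend to $r-1$. The set $\Sigma$ does not depend on $g$. For item 2, use Construction B with $m=\lfloor(k-1)/3\rfloor$ and (H2).

For item 3, use Construction B but store only one copy of the name. Give its three cells weight $m$, give all other cells weight $1$, and keep $mn$ copies of each auxiliary fact. Now $\Sigma$ does not depend on $m$, the arity is at most four, and the spread is at most $3m+1$. Changing a name still costs at least $m$, so the proof of Lemma 1 applies as before. By (H2), $\delta\ge1+\gamma m$. ∎

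## Appendix C: Proof of Theorem 2

Let $\Sigma$ have width at most $d$. The empty database is consistent and has value zero, so we assume that $D$ is nonempty. Updates do not change which relations are nonempty. Hence they do not change the set of anchors.

**Lemma 2.** *Let $a$ be an anchor. Every $a$-conflict contains an $a$-conflict of size at most $d$. For every identifier $i$, we have $L_e(a,i)=L_d(a,i)$ for all $e\ge d$, and*
$$\Phi(a,i)=\max_{1\le e\le d}\left(L_e(a,i)+\frac{\operatorname{dist}_a(i)}e\right).\tag{1}$$
*The minimum that defines $\mathcal I^{\mathsf{anc}}(\Sigma,D)$ is attained.*

*Proof.* Let $E$ be an $a$-conflict. Some set of at most $d$ facts from $\{D[j]:j\in E\}\cup a$ violates $\Sigma$. For each of these facts that is not in $a$, choose an identifier in $E$ that holds it. The chosen identifiers form an $a$-conflict of size at most $d$.

The variables of the linear program are nonnegative, so the inequalities for larger conflicts are redundant. This gives $L_e(a,i)=L_d(a,i)$ for $e\ge d$. Equation (1) follows because $\operatorname{dist}_a(i)/e$ does not increase with $e$.

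Finally, for fixed $D$ and $i$, the value $\Phi(a,i)$ is determined by the family of $a$-conflicts and the set of cells in which $D[i]$ and $a[i]$ differ. It therefore takes finitely many values. ∎

**Lemma 3.** *The function $\mathcal I^{\mathsf{anc}}$ is an inconsistency measure and satisfies monotonicity.*

*Proof.* Suppose that $D\models\Sigma$. Form an anchor $a$ from facts of $D$, and choose $i$ with $D[i]\in a$. There are no $a$-conflicts and $\operatorname{dist}_a(i)=0$, so $\Phi(a,i)=0$.

Now suppose that $\Sigma'\models\Sigma$. If there is no anchor for $\Sigma'$, then $\mathcal I^{\mathsf{anc}}(\Sigma',D)=\infty$ and monotonicity holds. Otherwise, every anchor $a$ for $\Sigma'$ is also an anchor for $\Sigma$. Every $a$-conflict under $\Sigma$ is an $a$-conflict under $\Sigma'$. So, for every $i$ and $e$, the program $L_e(a,i)$ under $\Sigma'$ contains all inequalities of the program under $\Sigma$. The distances do not depend on the constraints. Hence $\Phi(a,i)$ is no larger under $\Sigma$ than under $\Sigma'$, and taking minima proves monotonicity.

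Applying monotonicity in both directions gives invariance under equivalence. ∎

**Lemma 4.** *Let $D$ be repairable, and let $D'$ result from updating a cell of tuple $j$. Then $|\mathcal I^{\mathsf{anc}}(\Sigma,D)-\mathcal I^{\mathsf{anc}}(\Sigma,D')|\le W_j$.*

*Proof.* Fix $a$, $i$ and $e$. If $i=j$, then the program $L_e(a,i)$ is unchanged, and $\operatorname{dist}_a(i)$ changes by at most $W_j$.

If $i\ne j$, then $\operatorname{dist}_a(i)$ is unchanged, and so are the $a$-conflicts that avoid $j$. Adding $1$ to $x_j$ turns a feasible solution for either database into a feasible solution for the other. Hence $L_e(a,i)$ changes by at most $W_j$.

In both cases $L_e(a,i)+\operatorname{dist}_a(i)/e$ changes by at most $W_j$. This bound is preserved by the maximum over $e$ and the minimum over $(a,i)$. ∎

**Lemma 5.** *If $D$ is repairable and inconsistent, then some pair $(a,s)$ that minimizes $\Phi$ has $\operatorname{dist}_a(s)>0$.*

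*Proof.* Let $(a,i)$ be a minimizing pair, and assume that $\operatorname{dist}_a(i)=0$, that is, $D[i]\in a$. Put $\lambda=\Phi(a,i)$. Since $L_e(a,i)$ does not decrease with $e$, Equation (1) gives $\lambda=L_d(a,i)$. Let $x$ be an optimal solution of this program, extended by $x_i=0$.

If $E$ is an $a$-conflict, then so is $E\setminus\{i\}$, because $D[i]\in a$. By Lemma 2, it follows that
$$\sum_{j\in E}x_j\ge1\quad\text{for every $a$-conflict }E.\tag{2}$$
The set $\mathit{ids}(D)$ is an $a$-conflict, so $x\ne0$. Let $s$ be an identifier that maximizes $x_s$. Then $x_s>0$, and in particular $s\ne i$. We make two observations.

*First, $\operatorname{dist}_a(s)>0$.* Otherwise $D[s]\in a$, and $E\setminus\{s\}$ is an $a$-conflict whenever $E$ is. Setting $x_s$ to zero would then preserve (2) and lower the objective, contradicting optimality.

*Second, $W_s\le\lambda$.* If $x_s\ge1$, this follows from $W_sx_s\le\lambda$. If $x_s<1$, replace $x_s$ by zero and divide all other coordinates by $1-x_s$. By (2), the new vector is feasible for $L_d(a,i)$. Optimality gives
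$$\frac{\lambda-W_sx_s}{1-x_s}\ge\lambda,$$
and since $x_s>0$ this rearranges to $W_s\le\lambda$.

We now show that $\Phi(a,s)\le\lambda$. Fix $e\ge1$. If there is no $a$-conflict of size at most $e$, then $L_e(a,s)=0$, and
$$L_e(a,s)+\frac{\operatorname{dist}_a(s)}e\le W_s\le\lambda.$$
If there is such a conflict, then (2) and the choice of $s$ give $x_s\ge1/e$. By (2) again, the restriction of $x$ to the identifiers other than $s$ is feasible for $L_e(a,s)$. Therefore
$$L_e(a,s)+\frac{\operatorname{dist}_a(s)}e\le\lambda-W_sx_s+\frac{W_s}e\le\lambda.$$
Thus $(a,s)$ is also a minimizing pair. ∎

We can now prove the theorem. Lemma 3 shows that $\mathcal I^{\mathsf{anc}}$ is a monotone inconsistency measure, and Lemma 4 is item 1.

**Item 2 and positivity.** Take $(a,s)$ from Lemma 5, and choose an attribute $A$ with $D[s].A\ne a[s].A$. Let $o$ set the cell $(s,A)$ to $a[s].A$. This leaves every program $L_e(a,s)$ unchanged and lowers $\operatorname{dist}_a(s)$ by $w(s,A)$. Each term in (1) therefore drops by at least $w(s,A)/d$, and
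$$\mathcal I^{\mathsf{anc}}(\Sigma,o(D))\le\mathcal I^{\mathsf{anc}}(\Sigma,D)-\frac{\kappa(o,D)}d.$$
This proves item 2 and progression. The left side is nonnegative, so $\mathcal I^{\mathsf{anc}}(\Sigma,D)>0$. Databases that are not repairable have value $\infty$, and positivity follows.

**Continuity.** Let $D_1$ have spread at most $\rho$. By item 1, every update $o_1$ of $D_1$ satisfies $\Delta(o_1,D_1)/\kappa(o_1,D_1)\le\rho$. By item 2, every repairable and inconsistent $D_2$ has an update $o_2$ with $\Delta(o_2,D_2)/\kappa(o_2,D_2)\ge1/d$. This is weighted $d\rho$-continuity.

**Item 3.** Let $b$ be the sum of the arities in the schema, and let $C$ be the set of values that occur in $D$ or $\Sigma$. The remaining values form at most $|C|+1$ intervals. Obtain $C'$ from $C$ by adding $b$ values from each interval, or all of its values if it has fewer. Over both $\mathbb Z$ and $\mathbb Q$, this can be done in polynomial time.

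An anchor $a$ contains at most $b$ values. So there is an order-preserving injection $h$ from $C$ together with the values of $a$ into $C'$ that is the identity on $C$. The map $h$ preserves the truth of every comparison. Hence $h(a)$ is an anchor with the same conflicts and the same distances as $a$.

It therefore suffices to enumerate the at most $|C'|^b$ candidate anchors over $C'$, and to keep those that satisfy $\Sigma$. If none does, the value is $\infty$. For each remaining anchor, each identifier $i$ and each $e\le d$, we solve a linear program with $O(|D|^d)$ inequalities. By (1), this yields $\mathcal I^{\mathsf{anc}}(\Sigma,D)$ in polynomial time.

If $D$ is repairable and inconsistent, then Lemma 5 and the map $h$ show that one of the enumerated minimizing pairs has positive distance. That pair provides the update of item 2. ∎

## Appendix D: Proof of Proposition 2

Use the relations $V(x,c)$, $E(x,y,z)$, $\mathit{Gap}(l,u,z)$ and $\mathit{Top}(u,z)$. The attribute $z$ is a serial number that the constraints leave unrestricted. The set $\Sigma$ expresses the following conditions.

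- Every fact $V(x,c)$ has $x\ge1$ and $c\in\{1,2,3\}$.
- Every fact $V(x,c)$ has $x\le u$ for every fact $\mathit{Top}(u,z)$, and does not have $l<x<u$ for any fact $\mathit{Gap}(l,u,z)$.
- Any two facts $V(x,c)$ and $V(x,c')$ have $c=c'$.
- There are no facts $E(x,y,z)$, $V(x,c)$ and $V(y,c)$.

We first check that every duplicate-free database is repairable. Suppose that it has $n$ tuples in $V$. Assign to the $j$th tuple of the four relations the target $V(j,1)$, $E(0,0,j)$, $\mathit{Gap}(0,0,j)$ or $\mathit{Top}(n,j)$, respectively. The targets are distinct and satisfy $\Sigma$.

To reach them, first put into the last cell of each tuple a private value that occurs neither in the database nor in a target. Then set all other cells to their targets, and finally set the last cells. No step creates a duplicate.

Now suppose that a tractable measure has positivity and $\delta$-continuity, and fix an integer $K>\delta$. Given a graph on the vertices $1,\dots,n$, create the facts $V(v,1)$ for all vertices $v$. For each $z=1,\dots,Kn$, add

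- the fact $\mathit{Top}(n,z)$;
- the facts $\mathit{Gap}(j,j+1,z)$ for $1\le j<n$;
- a fact $E(u,v,z)$ for each edge $\{u,v\}$.

If the graph is 3-colorable, then recoloring the $V$-facts repairs the database at cost at most $n$, without creating duplicates.

Conversely, consider a repair of cost less than $Kn$. For some $z$, it leaves all facts with serial number $z$ unchanged. The first values of the $n$ tuples in $V$ must then lie in $\{1,\dots,n\}$. They are distinct, by the third condition and the absence of duplicates. Hence every vertex occurs, and the last condition shows that the second values form a proper 3-coloring.

Thus $\mathcal I_{\mathcal R}\le n$ if the graph is 3-colorable, and $\mathcal I_{\mathcal R}\ge Kn$ otherwise. By Proposition 1, 3-colorability is decidable in polynomial time, so $\mathrm P=\mathrm{NP}$. ∎
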